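# A Dimension-Free Sensitivity Result for Random Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Jarre described the derivative of a unique and strictly complementary solution of a semidefinite program by a system of linear equations. We ask how large this derivative typically is, and over what range it is accurate. We consider programs with Gaussian constraints, fixed well-conditioned strictly feasible points, and diagonal blocks of order at least two. The ratio of constraints to variables is bounded away from zero and one. We prove that, with probability exponentially close to one, the solution is unique and Lipschitz continuous on a ball of data whose radius and Lipschitz constant, in normalized Frobenius norm, are independent of the dimension. In a random direction, the first-order formula is also accurate, with high probability, over a range independent of the dimension. For linear programs in the same model, the norm of the derivative grows at least like the square root of the dimension.

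**Keywords:** Semidefinite program, sensitivity, strict complementarity, random data, condition number.

## 1 Introduction

We ask how sensitive the solution of a typical large semidefinite program is to changes of its data. Freund and Jarre [12] proved that, at a unique and strictly complementary solution, the first-order change is determined by a nonsingular linear system; differentiability itself goes back to Shapiro [18]. These results neither bound the derivative nor say how small the perturbation must be. One might expect both quantities to deteriorate with the dimension, since strict complementarity for matrices of order $n$ can be destroyed by a change of relative size $O(n^{-1/2})$.

Earlier perturbation bounds depend on the instance. This applies to the Lipschitz estimate in [16], the strong regularity theorem in [7], the estimates for low-rank solutions in [10], and the linearization bounds in [14]. Uniqueness and strict complementarity are generic [1], but genericity gives no bound. The probabilistic results in [2, 3] concern feasibility and its condition number. For random linear programs of the type introduced by Todd [20], the analysis in [21] gives bounds that are polynomial in the dimension. Rank and stability of random semidefinite programs are also the subject of the recent preprint [22]. We have seen only an excerpt of that text and cannot exclude some overlap.

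We show that neither quantity deteriorates in a standard random model: the constraints are Gaussian, their number is a nontrivial fixed proportion of the dimension, and well-conditioned strictly feasible points are prescribed. The optimal solution is not planted, and nothing is assumed about its rank or its eigenvalues. Any block structure is allowed, provided that all blocks have order at least two. For linear programs the conclusion is false. In this model, therefore, large semidefinite programs are much less sensitive than large linear programs.

Section 2 describes the model and collects known facts. Section 3 contains the two theorems and their proofs. Section 4 gives two examples that show their limits.

## 2 Notation and known results

Let $\mathcal E$ be the space of real symmetric block-diagonal matrices with blocks of orders $d_1,\dots,d_p$. Put $t(d):=d(d+1)/2$, $n:=\sum d_\ell$, and $N:=\dim\mathcal E=\sum t(d_\ell)$. For block-diagonal matrices, symmetric or not, define

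$$\tau(B):=\frac1N\sum_{\ell=1}^p\frac{d_\ell+1}{2}\operatorname{trace}B_\ell,\qquad \langle A,B\rangle:=\tau(A^TB),\qquad \|B\|_q:=\tau\big((B^TB)^{q/2}\big)^{1/q}.$$

Then $\tau(I)=1$. For one block, or for blocks of equal order, $\tau=\operatorname{trace}/n$. We write $|B|:=\|B\|_2$, and $\|B\|_\infty$ for the spectral norm. The Euclidean norm of a vector is also denoted by $|\cdot|$.

The *weight* of an orthogonal projector $P\in\mathcal E$ is $\tau(P)$, and $\operatorname{rk}B$ is the weight of the projector onto the range of $B$. Thus $\sum d_\ell\operatorname{rank}B_\ell\le 2N\operatorname{rk}B$. Since $t(k+j)-t(k)\le jd$ for $k+j\le d$, enlarging $P$ by a projector of weight $\rho$ increases $\dim(P\mathcal EP)/N$ by at most $2\rho$.

Data $\mathcal D=(\mathcal A,b,C)$, with $\mathcal A:\mathcal E\to\mathbb R^m$ linear, define the programs

$$(P)\quad \min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.$$

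We put $\|\mathcal D\|:=\|\mathcal A\|+|b|+|C|$, with the operator norm for $\mathcal A$. A *solution* is a triple $w=(X,y,S)$ with

$$\mathcal A(X)=b,\qquad \mathcal A^*(y)+S=C,\qquad X\succeq0,\quad S\succeq0,\quad XS=0.\tag{1}$$

If a solution exists, the solutions are exactly the primal-dual optimal triples, and they form a convex set. Pairs $(X,S)$ that satisfy the last three conditions are called *complementary*. They are the pairs $(Z_+,Z_-)$ of positive and negative parts of the matrices $Z=X-S\in\mathcal E$. The maps $Z\mapsto Z_\pm$ are 1-Lipschitz, and strict complementarity means that $Z$ is nonsingular.

Suppose that both programs are strictly feasible and that $\bar w=(\bar X,\bar y,\bar S)$ is a unique and strictly complementary solution. By [12, Theorem 1], whose proof is unchanged for several blocks, the solution is differentiable in the data. Its derivative $\dot w$ in the direction $\Delta=(\Delta\mathcal A,\Delta b,\Delta C)$ is the unique solution of

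$$\mathcal A(\dot X)=\Delta b-\Delta\mathcal A(\bar X),\qquad \mathcal A^*(\dot y)+\dot S=\Delta C-\Delta\mathcal A^*(\bar y),\qquad \dot X\bar S+\bar X\dot S=0.\tag{2}$$

**The model.** A vector or linear map is called *standard Gaussian* if its coordinates in orthonormal bases are independent normal variables with mean $0$ and variance $1/N$. Fix $\kappa\ge2$, and let $m,X_0,S_0,y_0$ be deterministic with

$$\kappa^{-1}\le\alpha:=m/N\le1-\kappa^{-1},\qquad \kappa^{-1}I\preceq X_0,\,S_0\preceq\kappa I,\qquad |y_0|\le\kappa.\tag{3}$$

The random data $\bar{\mathcal D}$ consist of a standard Gaussian $\mathcal A$, $b:=\mathcal A(X_0)$, and $C:=S_0+\mathcal A^*(y_0)$. Both programs are then strictly feasible.

Constants in $O(\cdot)$ depend only on $\kappa$. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on $\kappa$ and on a parameter $\delta$, if one is present.

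Let $L:=\ker\mathcal A$ and $R:=L^\perp$, with orthogonal projections $\Pi_L$ and $\Pi_R$. These subspaces are uniformly distributed. We abbreviate $x:=X-X_0$ and $s:=S-S_0$. A complementary pair is optimal for $\bar{\mathcal D}$ exactly when

$$x\in L,\qquad s\in R.\tag{4}$$

In that case $\langle x,s\rangle=0$, that is,

$$\langle X,S_0\rangle+\langle X_0,S\rangle=\langle X_0,S_0\rangle.\tag{5}$$

The words "by symmetry" refer to the exchange of $(X,X_0,L,\alpha)$ with $(S,S_0,R,1-\alpha)$.

We use the following facts, in which $G\in\mathcal E$ is standard Gaussian.

**(F1)** With overwhelming probability, the $m$ singular values of $\mathcal A$ lie in $[1/(4\kappa),3]$. For a single block, $\mathbb P(\|G\|_\infty\le3)\to1$ as its order tends to infinity; see [8]. A 1-Lipschitz function of $G$ has variance at most $1/N$. Also, $\mathbb E\|G\|_4^4\le3$, because this moment equals $(2d^2+5d+5)/(d+1)^2$ for one block of order $d$.

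**(F2)** For a set $T$ of unit vectors, let $\omega(T):=\mathbb E\sup_{u\in T}\langle G,u\rangle$ be its width. If $\theta>0$, $\omega(T)\le\sqrt\alpha-\theta$, and $N\ge4/\theta^2$, then $\mathbb P(L\cap T\neq\emptyset)\le e^{-\theta^2N/8}$. The same holds for $R$ with $1-\alpha$ in place of $\alpha$. This follows from Gordon's inequality $\mathbb E\inf_T|\mathcal A(u)|\ge\sqrt\alpha-N^{-1/2}-\omega(T)$ [13] and Gaussian concentration.

**(F3)** Let $f:\mathbb R\to\mathbb R$ be piecewise linear and 1-Lipschitz, and let $Z$ be $G$ plus a fixed matrix. The divergence of $Z\mapsto f(Z)$, divided by $N$, is almost surely

$$D_f(Z)=\frac1N\sum_\ell\sum_{i\le j}f[z_{\ell i},z_{\ell j}].$$

Here $z_{\ell i}$ are the eigenvalues of $Z_\ell$, and $f[\cdot,\cdot]$ is the divided difference, with $f[z,z]=f'(z)$; see [5]. The second-order Stein formula [4] gives

$$\mathbb E\big(\langle G,f(Z)\rangle-D_f(Z)\big)^2\le\big(1+\mathbb E|f(Z)|^2\big)/N.$$

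**(F4)** There is an absolute constant $c_4$ with $\|Z'_\pm-Z_\pm\|_4\le c_4\|Z'-Z\|_4$. This is Davies' theorem [9] on the absolute value, applied to each block.

## 3 Two perturbation theorems

**Theorem 1** *For every $\kappa\ge2$ there are constants $r,\Gamma>0$ with the following property. Assume (3), and let all blocks have order at least two. Then, with overwhelming probability, all data in the ball $\|\mathcal D-\bar{\mathcal D}\|\le r$ have exactly one solution $w(\mathcal D)$, and*

$$|w(\mathcal D')-w(\mathcal D'')|\le\Gamma\,\|\mathcal D'-\mathcal D''\|$$

*throughout this ball. Moreover, $\bar w=w(\bar{\mathcal D})$ is strictly complementary, and the solution of (2) satisfies $|\dot w|\le\Gamma\|\Delta\|$ for every $\Delta$.*

**Theorem 2** *For every $\kappa\ge2$ and $\beta\in(0,1)$ there are $h_0>0$ and $N_0$ with the following property. Let the assumptions of Theorem 1 hold, let $N\ge N_0$, and let $\Delta\mathcal A,\Delta b,\Delta C$ be standard Gaussian and independent of each other and of $\mathcal A$. Then, with probability at least $1-\beta$,*

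$$|w(\bar{\mathcal D}+h\Delta)-\bar w-h\dot w|\le\beta|h|\qquad\text{for all }|h|\le h_0.$$

**Remark 1** The data, the solution, and the random direction $\Delta$ typically have norms of order one. Thus $r$ and $h_0$ are relative perturbation sizes, and $\Gamma$ bounds a relative condition number.

**Remark 2** For large $N$, the ball in Theorem 1 contains data without a strictly complementary solution; see Example 2. The theorem therefore reaches beyond the neighborhood treated in [12].

**Remark 3** For one block, the rank $k$ of a unique and strictly complementary $\bar X$ satisfies $t(k)\le m$ and $t(n-k)\le N-m$; see [1, 17]. For linear programs the corresponding inequalities are equalities. Proposition 1 shows that in our model both hold with a margin proportional to $N$, even if small eigenvalues are treated as zero. The margin comes from the off-diagonal $k\times(n-k)$ block, on which the sign argument in [12] rests. Lemma 3 is a quantitative substitute for that argument.

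**Remark 4** The use of Gordon's inequality to locate a random optimizer is taken from high-dimensional statistics; see [15, 19]. The covering of low-rank matrices follows [6], and the dimension count in Lemma 1 is of the kind used in [1].

We prepare the proofs with three lemmas and two propositions.

**Lemma 1** *For any block orders, $\bar{\mathcal D}$ almost surely has a unique solution, and this solution is strictly complementary.*

**Proof.** Each ray of $\mathcal E$ contains exactly one $Z$ for which $(Z_+,Z_-)$ satisfies (5). The singular matrices among these form a semialgebraic set of dimension $N-2$. For each of them, $x$ and $s$ are nonzero and orthogonal, so the subspaces $L$ that satisfy (4) form a set of dimension $(m-1)(N-m-1)$. The two dimensions add up to $m(N-m)-1$, which is less than the dimension of the Grassmannian. Hence, almost surely, every optimal pair is strictly complementary.

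If there were two optimal matrices $X$, the line through them would contain an optimal matrix of smaller rank than their midpoint. That matrix would not be strictly complementary to an optimal $S$. The same argument applies to $S$, and $S$ determines $y$. $\square$

For $Y\in\mathcal E$, define

$$\chi(Y):=\frac1N\sum_\ell\ \sum_{y_{\ell i}>0>y_{\ell j}}\frac{y_{\ell i}}{y_{\ell i}-y_{\ell j}}\in[0,1],$$

where $y_{\ell i}$ are the eigenvalues of $Y_\ell$. The next lemma is the only place where $d_\ell\ge2$ is used.

**Lemma 2** *For every $\mu\ge1$ there is $\sigma>0$ with the following property. Let all $d_\ell\ge2$, let $\mu^{-1}I\preceq A,B\preceq\mu I$ be fixed, and put $Y:=G+A-B$. If $\phi:=\mathbb E\langle Y_+-A,\,Y_--B\rangle\le\sigma$, then $\mathbb E\chi(Y)\ge4\sigma$.*

**Proof.** First consider one block of order $d\ge2$. We claim that $\max\{\phi,\mathbb E\chi\}\ge c_1$ for some $c_1\in(0,1/2]$ depending only on $\mu$. Otherwise there is a sequence of instances with $\mathbb E\chi\to0$ and $\limsup\phi\le0$. For fixed $d$, the function $\mathbb E\chi$ is continuous in $A-B$, and it is positive because $Y$ is indefinite with positive probability. By compactness, $d\to\infty$.

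By (F1), $\|Y\|_\infty\le\mu+3$ with probability tending to one. On that event,

$$\chi(Y)\ge\frac{|Y_+|^2\,|Y_-|^2}{2(\mu+3)^4}.$$

The variances of $|Y_\pm|$ tend to zero. Along a subsequence, therefore, one of $\mathbb E|Y_\pm|^2$ tends to zero, say $\mathbb E|Y_-|^2$. Since $Y_+-A=(Y_--B)+G$, we obtain

$$\phi=\mathbb E|Y_--B|^2+\mathbb E\langle G,Y_-\rangle\ge\mu^{-2}-o(1).$$

This contradiction proves the claim.

The inequality $\langle u,v\rangle\ge-|u-v|^2/4$ gives $\phi\ge-1/4$. Together with the claim, it yields $\phi+\mathbb E\chi/c_1\ge c_1$. For several blocks, $\phi$ and $\mathbb E\chi$ are the averages of their one-block versions with weights $t(d_\ell)/N$, so this inequality persists. Take $\sigma:=c_1^2/8$. $\square$

For $S\succeq0$, let $P=P_\delta(S)$ be the spectral projector for the eigenvalues less than $\delta$, and put

$$\pi_\delta(S):=\tau(P),\qquad \nu_\delta(S):=\dim(P\mathcal EP)/N.$$

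The eigenvalues of $Z$ in $(-\delta,\delta)$ have total weight $\zeta_\delta(Z):=\pi_\delta(Z_+)+\pi_\delta(Z_-)-1$.

**Proposition 1** *Under the assumptions of Theorem 1, there are $M,\sigma,\delta_0>0$, depending only on $\kappa$, such that for each $\delta\in(0,\delta_0]$ the optimal pair satisfies, with overwhelming probability,*

$$1/M\le|x|,\,|s|\le M,\tag{6}$$
$$\nu_\delta(S)\le\alpha-\sigma,\qquad \nu_\delta(X)\le1-\alpha-\sigma,\tag{7}$$
$$\zeta_\delta(X-S)\le\delta^{1/9}.\tag{8}$$

**Proof.** *Step 1: the bounds (6).* Hölder's inequality gives $\langle G,u\rangle\le\|G\|_4\|u\|_1^{1/2}|u|^{1/2}$. By (5), $\|x\|_1\le2\kappa^3$. If $|x|>M$, then $x/|x|\in L$ lies in a fixed set of width $O(M^{-1/2})$.

Now suppose that $|x|<1/M$, where $M\ge2\kappa$. Compressing $x$ to the kernel of $X$ shows that this kernel has weight at most $\kappa^2/M^2$. Hence $\operatorname{rk}S\le\kappa^2/M^2\le1/4$. Compressing $s$ to the kernel of $S$ gives $|s|\ge1/(2\kappa)$. It follows that $|S|=O(|s|)$ and $\|S\|_1=O(|s|/M)$. Thus $s/|s|=S/|s|-S_0/|s|\in R$ lies in a fixed set of width $O(M^{-1/2}+N^{-1/2})$.

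For large $M$, (F2) excludes both cases with overwhelming probability. The bounds for $s$ follow by symmetry. We fix $M$ and take $\sigma$ from Lemma 2 with $\mu:=2\kappa^2M$.

*Step 2: reduction to widths.* Define the *profiles* of $X\succeq0$ and $S\succeq0$ as

$$\big(|x|,\ \langle X,S_0\rangle,\ \nu_\delta(X),\ \pi_\delta(X)\big)\qquad\text{and}\qquad\big(|s|,\ \langle X_0,S\rangle,\ \nu_\delta(S),\ \pi_\delta(S)\big).$$

Call a complementary pair *bad* if it satisfies (5) and (6) but violates (7) or (8). The profiles of bad pairs are bounded. We can therefore select $O(\delta^{-8})$ bad pairs such that the profiles of every bad pair agree with those of a selected pair up to $\delta$ in each coordinate.

Fix a selected pair $(X^*,S^*)$. Let $T$ consist of the vectors $x/|x|$ for all $X\succeq0$ whose profile is within $\delta$ of that of $X^*$. Define $T'$ from $S^*$ in the same way. By (4), (F2), and a union bound, it suffices to rule out that

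$$\omega(T)>\sqrt\alpha-\delta\qquad\text{and}\qquad\omega(T')>\sqrt{1-\alpha}-\delta.\tag{9}$$

We assume (9), with $\delta$ small and $N$ large in terms of $\delta$, and show that $(X^*,S^*)$ is not bad.

*Step 3: comparison with a Gaussian matrix.* Put

$$\xi:=\frac{\sqrt\alpha}{|x^*|},\qquad\eta:=\frac{\sqrt{1-\alpha}}{|s^*|},\qquad Z:=G+\xi X_0-\eta S_0,\qquad\lambda:=\delta^{1/4}.$$

Let $f_1(z):=\max\{z+\lambda,0\}$ and $f_2(z):=\max\{-\lambda,\min\{z,\lambda\}\}$. Let $\Omega$ be the event that $\pm\lambda$ are not eigenvalues of $Z$ and that

- $|G|^2-1$, $\langle G,X_0\rangle$, and $\langle G,S_0\rangle$ have modulus at most $\delta$;
- $|\langle G,f_i(Z)\rangle-D_{f_i}(Z)|\le\delta$ for $i=1,2$;
- $\sup_T\langle G,u\rangle>\sqrt\alpha-2\delta$ and $\sup_{T'}\langle-G,u\rangle>\sqrt{1-\alpha}-2\delta$.

By (9), (F1), (F3), and Chebyshev's inequality, $\mathbb P(\Omega)=1-O(\delta^{-2}N^{-1})$.

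For each $G\in\Omega$ there are $X,S\succeq0$, with profiles within $\delta$ of those of $X^*,S^*$, such that

$$\langle G,\xi x\rangle\ge\alpha-O(\delta),\qquad-\langle G,\eta s\rangle\ge1-\alpha-O(\delta).$$

These matrices need not be complementary. Their profiles, together with (5) for $(X^*,S^*)$, give

$$|\xi x|^2=\alpha+O(\delta),\qquad|\eta s|^2=1-\alpha+O(\delta),\qquad\langle x,s\rangle=\langle X,S\rangle+O(\delta).$$

Since $Z-\xi X+\eta S=G-\xi x+\eta s$, expanding the square yields

$$|Z-\xi X+\eta S|^2+2\xi\eta\langle X,S\rangle=O(\delta).$$

Both terms are nonnegative. Moreover, $\langle Z_+-\xi X,\,Z_--\eta S\rangle\le\xi\eta\langle X,S\rangle$. Consequently,

$$|Z_+-\xi X|^2+|Z_--\eta S|^2=O(\delta),\qquad\langle x,s\rangle=O(\delta).\tag{10}$$

Match the ordered eigenvalues of $\eta S$ and $Z_-$ within each block. For small $\delta$ we have $\eta\delta\le\lambda/2$. By (10) and the Hoffman–Wielandt inequality [5], the eigenvalues of $\eta S$ below $\eta\delta$ whose partners are at least $\lambda$ have total weight $O(\delta/\lambda^2)=O(\lambda^2)$. Hence, on $\Omega$,

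$$\pi_\delta(S^*)\le\pi_\lambda(Z_-)+O(\lambda^2),\qquad\nu_\delta(S^*)\le\nu_\lambda(Z_-)+O(\lambda^2).\tag{11}$$

The same holds for $X^*$ and $Z_+$.

*Step 4: counting eigenvalues.* Let $G\in\Omega$, and let $j_\ell$ be the number of eigenvalues of $Z_\ell$ in $(-\lambda,\lambda)$. Jensen's inequality gives

$$\zeta_\lambda(Z)^2\le\sum_\ell\frac{t(d_\ell)}N\Big(\frac{j_\ell}{d_\ell}\Big)^2\le\frac1N\sum_\ell t(j_\ell)\le D_{f_2}(Z)\le\lambda|G|+\delta.$$

By (11), $\zeta_\delta(X^*-S^*)=O(\delta^{1/8})$. This proves (8) for $(X^*,S^*)$.

Next put $Y:=Z+\lambda I$. By (10), $\langle G,Z_+\rangle=\langle G,Z\rangle+\langle G,Z_-\rangle\le\alpha+O(\sqrt\delta)$. Therefore, on $\Omega$,

$$\nu_\lambda(Z_-)+\chi(Y)=D_{f_1}(Z)\le\langle G,Y_+\rangle+\delta\le\alpha+O(\lambda).\tag{12}$$

We apply Lemma 2 with $A:=\xi X_0+\lambda I$ and $B:=\eta S_0$. On $\Omega$, (10) gives

$$\langle Y_+-A,\,Y_--B\rangle=\xi\eta\langle x,s\rangle+O(\lambda)=O(\lambda).$$

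The left-hand side has second moment $O(1)$, and $\mathbb P(\Omega)\to1$. Thus $\phi\le\sigma$ for small $\delta$ and large $N$. Lemma 2 gives $\mathbb E\chi(Y)\ge4\sigma$, so $\chi(Y)\ge2\sigma$ with probability at least $2\sigma$.

In particular, $\chi(Y)\ge2\sigma$ for some $G\in\Omega$. For this $G$, (11) and (12) yield $\nu_\delta(S^*)\le\alpha-2\sigma+O(\lambda)\le\alpha-\sigma$. The other inequality in (7) follows by symmetry. Hence $(X^*,S^*)$ is not bad. $\square$

The next lemma is deterministic and does not require strict complementarity. For $S^\circ\succeq0$ and $\delta,\gamma>0$, define

$$\mathcal T(S^\circ):=\{H\in\mathcal E:\ \operatorname{rk}(H-PHP)\le6\gamma\},\qquad P:=P_\delta(S^\circ).$$

**Lemma 3** *If $(X,S)$ and $(X',S')$ are complementary pairs, then*

$$\operatorname{dist}\big(X'-X,\mathcal T(S^\circ)\big)\le\frac2{\delta\sqrt\gamma}\Big(\sqrt{|X|\,|S'|\,\langle X,S'\rangle}+|S^\circ-S'|\,|X'-X|\Big).$$

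**Proof.** For $V\in\mathcal E$, obtain $\hat V$ by replacing the eigenvalues of modulus greater than $|V|/\sqrt\gamma$ by zero. Then $\operatorname{rk}(V-\hat V)\le\gamma$.

Put $H:=X'-X$ and $V:=S^\circ-S'$. Since $S'X'=0$,

$$S^\circ H=VH-S'X=J+B,\qquad J:=\hat VH-\hat S'\hat X,\qquad\operatorname{rk}B\le3\gamma.$$

We have $|\hat VH|\le|V||H|/\sqrt\gamma$ and

$$|\hat S'\hat X|^2\le\|\hat S'\|_\infty\|\hat X\|_\infty\langle\hat X,\hat S'\rangle\le\gamma^{-1}|X|\,|S'|\,\langle X,S'\rangle.$$

Let $Q:=I-P$. Let $S^\sharp$ be the inverse of $S^\circ$ on the range of $Q$, extended by zero. Then $\|S^\sharp\|_\infty\le1/\delta$ and $QH=S^\sharp J+S^\sharp B$. With $\Psi(U):=U(I-Q/2)+(I-Q/2)U^T$, we have $H=PHP+\Psi(QH)$. Since $PS^\sharp=0$, the matrix $PHP+\Psi(S^\sharp B)$ belongs to $\mathcal T(S^\circ)$. Its distance from $H$ is $|\Psi(S^\sharp J)|\le2|J|/\delta$. $\square$

**Proposition 2** *Under the assumptions of Theorem 1, there is $\varepsilon>0$, depending only on $\kappa$, such that with overwhelming probability*

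$$|\Pi_R(Z'_+-Z_+)|+|\Pi_L(Z'_--Z_-)|\ge\varepsilon^2|Z'-Z|\tag{13}$$

*for all $Z,Z'$ within distance $\varepsilon$ of $\bar Z:=\bar X-\bar S$.*

**Proof.** Take $\delta:=\delta_0$ and $\gamma:=\min\{\sigma/48,1/(24\kappa)\}$. All implied constants below are independent of $\varepsilon$, which is chosen last. Because $\bar Z$ depends on $L$, we use a union bound over its possible positions.

*Step 1: nets.* Call $W\in\mathcal E$ *good* if $(W_+,W_-)$ satisfies (6) and (7). The good matrices have norm $O(1)$, so they contain an $\varepsilon$-net $\mathcal N$ of size at most $e^{O(N)}\varepsilon^{-N}$.

Let $W$ be good, and let $H\in\mathcal T(W_-)$ be a unit vector. Write $H=PHP+B$; this sum is orthogonal. By (7), the first term lies in the unit ball of a space of dimension at most $m-\sigma N$.

The block ranks $r_\ell$ of $B$ satisfy $\sum d_\ell r_\ell\le12\gamma N$, and there are at most $2^N$ choices for them. Given these ranks, write $B=UV$ with blocks of sizes $d_\ell\times r_\ell$ and $r_\ell\times d_\ell$, where $\|U\|_\infty\le1$ and $\tau(V^TV)\le1$. Each factor lies in the unit ball of a normed space of dimension at most $12\gamma N$. Covering the three balls shows that the unit vectors of $\mathcal T(W_-)$ contain an $\varepsilon$-net $\mathcal N_W$ of size at most $e^{O(N)}\varepsilon^{-(m-\sigma N/2)}$.

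*Step 2: consequences of a violation.* Suppose that $\bar Z$ is good and that (13) fails. Write $(X,S)$ and $(X',S')$ for the pairs belonging to $Z$ and $Z'$. Splitting the inner product along $R$ and $L$ gives

$$\langle X,S'\rangle+\langle X',S\rangle=-\langle X'-X,\,S'-S\rangle\le\varepsilon^2|Z'-Z|^2.$$

By symmetry, it suffices to treat the case $|X'-X|\ge|Z'-Z|/2$.

Choose $W\in\mathcal N$ within $\varepsilon$ of $\bar Z$. Then $|W_--S'|\le2\varepsilon$. By Lemma 3, the unit vector $(X'-X)/|X'-X|$ is within $O(\varepsilon)$ of some $H\in\mathcal N_W$. Put $x:=W_+-X_0$ and $s:=W_--S_0$. From (4) for the optimal pair and the failure of (13), we obtain

$$|\Pi_Rx|\le K\varepsilon,\qquad|\Pi_RH|\le K\varepsilon,\qquad|\Pi_Ls|\le K\varepsilon\tag{14}$$

with a constant $K=O(1)$.

*Step 3: the probability of (14) for fixed $W$ and $H$.* Let $Q:=I-P_\delta(W_-)$. By (7), $2\tau(Q)\ge1-\nu_\delta(W_-)\ge1/\kappa$. Also, $\operatorname{rk}(QHQ)\le6\gamma\le1/(4\kappa)$. Hence there is a projector $Q'\preceq Q$ of weight at least $1/(4\kappa)$ with $Q'HQ'=0$. Since $W_+Q=0$,

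$$\operatorname{dist}(x,\mathbb RH)\ge|Q'X_0Q'|\ge\tfrac12\kappa^{-3/2}.$$

As $|x|\le M$, the angle between the lines spanned by $x$ and $H$ is bounded away from zero.

Apply the Gram–Schmidt process to $x,H,s$. On the event (14), the first two resulting vectors satisfy $|\Pi_Re_1|,|\Pi_Re_2|=O(\varepsilon)$. Therefore $\langle e_i,s\rangle=O(\varepsilon)$ for $i=1,2$, whereas $|s|\ge1/M$. For small $\varepsilon$, the third vector is thus defined and satisfies $|\Pi_Le_3|=O(\varepsilon)$.

By invariance, we may regard $L$ as fixed and $(e_1,e_2,e_3)$ as a uniformly random orthonormal frame. A uniform unit vector in $\mathbb R^k$ has a projection of norm at most $\rho$ onto a given $j$-dimensional subspace with probability at most $2^{k/2}\rho^j$. Indeed, the corresponding sector of the unit ball $\mathbb B^k$ lies in $\rho\mathbb B^j\times\mathbb B^{k-j}$, and $\mathbb B^j\times\mathbb B^{k-j}\subset\sqrt2\,\mathbb B^k$.

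We apply this bound successively to $e_1$, $e_2$, and $e_3$, with the subspaces $R$, $R\cap e_1^\perp$, and $L\cap\{e_1,e_2\}^\perp$. Their dimensions are at least $m$, $m-1$, and $N-m-2$. Hence (14) has probability at most $e^{O(N)}\varepsilon^{N+m-3}$.

Summing over $W\in\mathcal N$ and $H\in\mathcal N_W$ gives $e^{O(N)}\varepsilon^{\sigma N/2-3}$. For a sufficiently small $\varepsilon$, this is at most $e^{-N}$ whenever $N\ge12/\sigma$. Finally, $\bar Z$ is good with overwhelming probability by Proposition 1. $\square$

**Proof of Theorem 1.** We assume the conclusions of Lemma 1, of both propositions, and of (F1). Then $\bar v:=(\bar Z,\bar y)$ has norm $O(1)$. System (1) is equivalent to

$$F_{\mathcal A}(Z,y):=\big(\mathcal A(Z_+),\ \mathcal A^*(y)+Z_-\big)=(b,C).$$

Let $\mathcal B$ be the closed ball of radius $\varepsilon$ about $\bar v$. For two points of $\mathcal B$, the difference of the first components of $F_{\mathcal A}$ controls $\Pi_R(Z'_+-Z_+)$ by (F1). The difference of the second components controls $\Pi_L(Z'_--Z_-)$. By (13), they control $Z'-Z$, and then also $y'-y$. Thus there is $a>0$, depending only on $\kappa$, with

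$$|F_{\mathcal A}(v')-F_{\mathcal A}(v)|\ge2a|v'-v|\qquad\text{for }v,v'\in\mathcal B.$$

The map $F_{\mathcal A'}-F_{\mathcal A}$ vanishes at zero and has Lipschitz constant at most $\|\mathcal A'-\mathcal A\|$. If this norm is at most $a$, the same inequality holds for $F_{\mathcal A'}$ with constant $a$.

By invariance of domain, $F_{\mathcal A'}$ maps the interior of $\mathcal B$ onto an open set. The boundary of this set has distance at least $a\varepsilon$ from $F_{\mathcal A'}(\bar v)$. The set therefore contains $(b',C')$ whenever $\mathcal D'=(\mathcal A',b',C')$ satisfies $\|\mathcal D'-\bar{\mathcal D}\|\le r$, for a sufficiently small $r$ depending only on $\kappa$. The resulting solution $v'$ is isolated. Since the solution set of (1) is convex, it is unique.

For two such data sets,

$$a|v'-v''|\le|F_{\mathcal A'}(v')-F_{\mathcal A'}(v'')|\le|b'-b''|+|C'-C''|+\|\mathcal A'-\mathcal A''\|\,|v''|.$$

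Since $|v''|=O(1)$, this gives the Lipschitz bound. The bound on $\dot w$ follows by differentiation. $\square$

**Proof of Theorem 2.** Let $\delta\le\min\{\delta_0,1\}$ be chosen later. We condition on an $\mathcal A$ for which (6), (8), (F1), and the conclusion of Theorem 1 hold. For large $N$, this excludes an event of probability at most $\beta/2$.

The right-hand side of (2) is a centered Gaussian vector whose covariance has norm $O(1/N)$. By Theorem 1, the same is true of $\dot Z:=\dot X-\dot S$. Adding an independent centered Gaussian vector turns $\dot Z$ into a bounded multiple of a standard Gaussian vector. Jensen's inequality and (F1) therefore give $\mathbb E\|\dot Z\|_4^4=O(1)$. Also, $\mathbb E\|\Delta\|=O(1)$. Hence, with probability at least $1-\beta/2$,

$$\|\dot Z\|_4+\|\Delta\|\le\Lambda,\qquad\text{where }\Lambda=O(1/\beta).$$

Put $Z:=\bar Z+h\dot Z$, $U:=Z_+-\bar X$, and $V:=Z_--\bar S$, and let

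$$J:=U-h\dot X=V-h\dot S.$$

By (F4), $\|U\|_4$ and $\|V\|_4$ are $O(\Lambda|h|)$. Since $U/h\to\dot X$ as $h\to0$, the same bound holds for $\|J\|_4$.

From $Z_+Z_-=0$ and the last equation of (2), we obtain $J\bar S+\bar XJ=-UV$. Adding the transpose gives

$$(\bar X+\bar S)J+J(\bar X+\bar S)=-(UV+VU).$$

Let $P$ be the spectral projector of $\bar Z$ for $(-\delta,\delta)$. In an eigenbasis of $\bar Z$, the left-hand side multiplies each entry of $J-PJP$ by at least $\delta$. Thus $|J-PJP|\le2\|U\|_4\|V\|_4/\delta$. By (8) and Hölder's inequality, $|PJP|\le\delta^{1/36}\|J\|_4$. Together,

$$|J|=O\big(\delta^{1/36}\Lambda|h|+\Lambda^2h^2/\delta\big).\tag{15}$$

The triple $(Z_+,\bar y+h\dot y,Z_-)$ equals $\bar w+h\dot w+(J,0,J)$. It solves (1) exactly for certain data $(\mathcal A+h\Delta\mathcal A,b',C')$. By (2), these data differ from $\bar{\mathcal D}+h\Delta$ by $O(|J|+\Lambda^2h^2)$ when $\Lambda|h|\le1$. If $\Lambda|h|$ is below a suitable constant, both data sets lie in the ball of Theorem 1.

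It follows that $|w(\bar{\mathcal D}+h\Delta)-\bar w-h\dot w|$ also obeys the bound (15). We first choose $\delta$, and then $h_0$, so that this bound is at most $\beta|h|$. $\square$

We finally record the consequence for the square system in [12, Corollary 1]. In each block, use an eigenbasis of $\bar Z$ with the positive eigenvalues first. Divide each equation in the upper triangular part of $\dot X\bar S+\bar X\dot S=0$ by the sum of its two coefficients:

$$\frac{\bar S_{jj}\dot X_{ij}+\bar X_{ii}\dot S_{ij}}{\bar S_{jj}+\bar X_{ii}}=0,\qquad i\le j.\tag{16}$$

We regard the left-hand sides as the entries of an element of $\mathcal E$.

**Corollary 1** *Under the assumptions of Theorem 1, with overwhelming probability, the operator on $\mathcal E\times\mathbb R^m\times\mathcal E$ defined by (16) and the first two equations of (2) has condition number $O(1)$.*

**Proof.** Its norm is $O(1)$ by (F1). A right-hand side $V$ in (16) is removed by subtracting $V$ from both $\dot X$ and $\dot S$. What remains is (2) with $\Delta\mathcal A=0$, and Theorem 1 bounds its solution. $\square$

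## 4 Discussion

The proofs depend on the term $\chi$ in (12), which reflects the curvature of the semidefinite cone and vanishes for the nonnegative orthant. The first example shows that this term is essential.

**Example 1** Let all $d_\ell=1$, so that (P) is a linear program. By Lemma 1, its solution is almost surely unique and strictly complementary, and hence $\bar X$ has exactly $m$ positive entries. Let $A_B$ be the corresponding $m\times m$ submatrix of $\mathcal A$ in orthonormal coordinates. For $\Delta\mathcal A=0$ and $\Delta C=0$, system (2) gives $|\dot X|=|A_B^{-1}\Delta b|$.

For a fixed index set $B$, the Wishart matrix $W=NA_BA_B^T$ has density proportional to $(\det W)^{-1/2}e^{-\operatorname{trace}W/2}$; see [11]. The substitution $W\mapsto W+\rho I$ shows that $\mathbb P(W\succeq\rho I)\le e^{-m\rho/2}$. Take $\rho=4N/m$ and sum over the at most $2^N$ index sets. With probability at least $1-e^{-N}$, every $A_B$ has a singular value below $2/\sqrt m$. On that event,

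$$\max_{|\Delta b|=1}|\dot X|\ge\sqrt m/2.$$

Thus Theorem 1 fails for blocks of order one, although it holds for blocks of order two.

The second example shows that the random direction in Theorem 2 cannot be replaced by an arbitrary one.

**Example 2** Take an instance for which (6), (F1), and the conclusion of Theorem 1 hold. The spectral decomposition of $\bar Z$ consists of $n$ orthogonal terms. One of them, $V=zuu^T$, satisfies $|V|\le|\bar Z|/\sqrt n=O(n^{-1/2})$. Suppose that $z>0$; the other case is analogous.

The triple $(\bar X-V,\bar y,\bar S)$ solves (1) for the data $(\mathcal A,\,b-\mathcal A(V),\,C)$, and it is not strictly complementary. For large $n$, these data lie inside the ball of Theorem 1, so they have no other solution.

Next, $(\bar X-V,\bar y,\bar S+V)$ is the solution for the perturbation $\Delta=(0,-\mathcal A(V),V)$, which has norm at most $4|V|$. The last equation of (2) forces $u^T\dot Su=0$, so $\dot S$ is orthogonal to $V$. The error of the first-order prediction of $S$ is therefore

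$$|V-\dot S|\ge|V|\ge\|\Delta\|/4.$$

In this direction, the linearization already fails at distance $O(n^{-1/2})$, while the Lipschitz bound holds up to the fixed distance $r$.

We have not tried to obtain good values of $r$ and $\Gamma$. The proofs use the rotational invariance of $\mathcal A$, and they do not cover structured constraints or ratios $m/N$ that tend to zero or one.
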